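# HOW OFTEN CAN SGD BE NEAR OPTIMAL? THE EXACT DENSITY OF GOOD ITERATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a noisy quadratic with condition number $\kappa$, a learning rate schedule can bring one chosen iterate of SGD within a factor $O(\log\kappa)$ of the statistical minimax rate. Yet every schedule has infinitely many iterates that lose a factor of nearly $\kappa$. We ask which of these facts describes the typical iterate.

Call an iterate $\tau$-good if it is guaranteed to be within a factor $\tau$ of the minimax rate. We prove that the smallest achievable upper density of iterates that are not $\tau$-good is asymptotic to
$$\frac{4\tau\big(\sqrt{\ln\kappa}+\sqrt{\ln(\kappa/\tau)}\big)^2}{(4\tau+\ln\kappa)^2},$$
over essentially the whole nontrivial range of $\tau$. In particular, the optimal factor for the median iterate is asymptotic to $\frac{3+2\sqrt2}{4}\ln\kappa$. Under any non-increasing schedule, that factor is at least $\frac{\ln 2}{4}\kappa$. Warm restarts therefore give an exponential improvement for the typical iterate.

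## 1 INTRODUCTION

Guarantees for the unaveraged iterates of SGD usually concern either one time, fixed in advance, or all large times. Ge, Kakade, Kidambi and Netrapalli (2018) showed how far apart these two requirements are for stochastic linear regression. A single time costs a factor $O(\log\kappa)$ over the minimax rate, and so does a sparse sequence of times. All times together cost $\Omega(\kappa/\log\kappa)$.

Their Theorem 6 is a first step into the space between. It shows that an $\Omega(1/\tau)$ fraction of the iterates lose a factor $\tau$. This is compatible with nearly all iterates being bad, and also with nearly all being good. We ask for the actual fraction, and for the schedules that attain it.

The answer bears on oscillating learning rates, whose analysis Ge et al. left open. Decaying schedules already attain the factor $O(\log \kappa)$ for one time and $O(\kappa)$ for all times, so neither requirement explains why one would raise the learning rate. Asking for *most* times does explain it. We prove the following.

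- With a non-increasing schedule, making any fixed positive fraction of the iterates good costs a factor $\Omega(\kappa)$. For $\ln\kappa\ll\tau\ll\kappa$, the best lower density of $\tau$-good iterates is asymptotic to $4\tau/(\kappa\ln(\kappa/\tau))$.
- Over all schedules, the optimal density is given by the formula in the abstract. Making a fraction $g\in(0,1)$ of the iterates good costs $(1+o(1))\frac{1+\sqrt g}{1-\sqrt g}\cdot\frac{\ln\kappa}{4}$.
- One explicit problem forces a bad fraction of order $\ln\kappa/\tau$ on every schedule. This improves the $\Omega(1/\tau)$ bound to the correct order.
- The guarantee of our schedule extends to smooth strongly convex objectives and to streaming least squares.

A bad fraction of $O(\ln\kappa/\tau)$ is easy to obtain by inserting pauses into the doubling trick. The main work is to find the optimal scheme and to rule out every alternative. The alternatives include schemes with very large steps, with many small restarts, or with restarts of different heights nested inside one another.

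**Paper organization**: Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results for non-increasing and for general schemes. Section 5 treats a single fixed problem and non-quadratic objectives, and Section 6 concludes. The appendices contain all proofs.

## 2 RELATED WORK

**Theory:** The asymptotic variance under rates $a/t$ goes back to Chung (1954) and Sacks (1958). Iterate averaging attains the minimax rate (Polyak & Juditsky, 1992), but our subject is the iterates themselves. The closest work is Ge et al. (2018), with its later version Ge et al. (2019). We use their model, and their observation that the two extreme eigenvalues make conflicting demands on the learning rate.

For a fixed horizon, Pan et al. (2022) divide the time among spectral scales by a square-root rule. Our Lemma 8 is a lower-bound counterpart of that rule. Li et al. (2026) prove a rate barrier for fixed non-increasing profiles under power-law scaling laws.

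For Lipschitz convex functions, Jain et al. (2019) obtain the optimal last-iterate rate at a known horizon. Kornowski & Shamir (2026) determine the optimal anytime rate, and they ask whether optimal stopping times must have density zero. Their question concerns logarithmic factors in the horizon for nonsmooth problems. Ours concerns the exact trade-off between density and conditioning.

Geometrically growing phases and the associated constant 4 are familiar from contract algorithms (Russell & Zilberstein, 1991) and online bidding (Chrobak et al., 2008). Our Lemma 11 extends that type of lower bound to nested layers.

**Practice:** Warm restarts, including cycles of doubling length, were proposed by Loshchilov & Hutter (2017). Smith & Topin (2017) study large cyclical rates. Meterez et al. (2026) obtain horizon-free training through weight averaging instead.

## 3 PROBLEM SETUP

**Notation**: We write $\ell=\ln\kappa$. A schedule $\eta$ is any deterministic sequence $\eta_1,\eta_2,\ldots\ge0$, with no upper bound imposed, and $S_t=\sum_{j\le t}\eta_j$. Time always tends to infinity before $\kappa$ does. The word *late* and the symbol $o_t(1)$ refer to large times with all parameters fixed. The symbol $o(1)$ refers to $\kappa\to\infty$.

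A problem $P$ has objective $f(\mathbf w)=\frac12(\mathbf w-\mathbf w^*)^\top\mathbf H(\mathbf w-\mathbf w^*)$ on $\mathbb R^d$. The eigenvalues $\lambda_i$ of $\mathbf H$ lie in $[1/\kappa,1]$. SGD runs
$$\mathbf w_t=\mathbf w_{t-1}-\eta_t\big(\nabla f(\mathbf w_{t-1})+\mathbf e_t\big),$$
where the $\mathbf e_t$ are independent with mean zero and covariance $\sigma^2\mathbf H$. We normalize the initial error by requiring $\lambda_i\langle\mathbf u_i,\mathbf w_0-\mathbf w^*\rangle^2\le\sigma^2$ in an orthonormal eigenbasis $(\mathbf u_i)$.

With the factor $\frac12$ in $f$, the minimax rate is $\sigma^2d/(2t)$. Let $R_t(P)$ be $\mathbb E f(\mathbf w_t)$ divided by this rate. Define
$$r_0(\lambda)=1,\qquad r_t(\lambda)=(1-\eta_t\lambda)^2r_{t-1}(\lambda)+\eta_t^2\lambda^2.\tag{1}$$
Diagonalizing $\mathbf H$ gives $R_t(P)\le\frac td\sum_ir_t(\lambda_i)$, with equality when the initial bounds are equalities. The guarantee of the schedule at time $t$ is therefore
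$$R_t:=\sup_PR_t(P)=t\max_{1/\kappa\le\lambda\le1}r_t(\lambda).$$

Time $t$ is **$\tau$-good** if $R_t\le\tau$, and **bad** otherwise. Let
$$\delta(\eta)=\limsup_{T\to\infty}\frac1T\,\#\{t\le T:R_t>\tau\}.$$
Thus every long run has a good fraction of at least $1-\delta(\eta)-o_t(1)$. We write $\delta^*(\kappa,\tau)$ for the infimum of $\delta(\eta)$ over all schedules, and $\delta^\downarrow(\kappa,\tau)$ for the infimum over non-increasing ones.

For $\eta_t=a/t$ with $a>\kappa/2$, the classical calculation gives $t\,r_t(\lambda)\to(a\lambda)^2/(2a\lambda-1)$, uniformly on $[1/\kappa,1]$. Taking $a=(\kappa+1)/2$ shows that $\delta^*=\delta^\downarrow=0$ for $\tau>(\kappa+1)^2/(4\kappa)$. The question is therefore about $\tau$ below roughly $\kappa/4$.

## 4 NON-INCREASING SCHEMES VS OSCILLATING SCHEMES

### 4.1 SUBOPTIMALITY OF NON-INCREASING SCHEMES

Our first result covers every schedule that never raises its rate by more than a factor $\Gamma$. Non-increasing schedules have $\Gamma=1$.

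**Theorem 1.** *(a) Suppose that $\eta_t\le\Gamma\eta_s$ whenever $s\le t$, and that $g=1-\delta(\eta)>0$. Then*
$$\tau\ge\frac{\kappa}{4\Gamma}\cdot\frac{g\ln(1/g)}{1-g},$$
*where the last factor is read as $1$ when $g=1$.*

*(b) If $\tau/\ln\kappa\to\infty$ and $\tau/\kappa\to0$, then*
$$1-\delta^\downarrow(\kappa,\tau)=(1+o(1))\frac{4\tau}{\kappa\ln(\kappa/\tau)}.$$

The proof of (a) uses only the eigenvalues $1$ and $1/\kappa$. It therefore also applies, with $8$ in place of $4$, to the single two-eigenvalue problem of Ge et al.

### 4.2 THE EXACT DENSITY FOR GENERAL SCHEMES

The following is our main result.

**Theorem 2.** *Fix $\theta\in(0,\frac14)$. Uniformly for $\frac14\ln\kappa\le\tau\le(\frac14-\theta)\kappa$,*
$$\delta^*(\kappa,\tau)=(1+o(1))\,\Delta,\qquad \Delta:=\frac{4\tau\big(\sqrt{\ln\kappa}+\sqrt{\ln(\kappa/\tau)}\big)^2}{(4\tau+\ln\kappa)^2}.$$

At the lower end of this range $\Delta\to1$, so $\delta^*\to1$ for all smaller $\tau$ as well. For $\tau=\kappa^\alpha$ with $0<\alpha<1$, the theorem gives $\delta^*\sim(1+\sqrt{1-\alpha})^2\ln\kappa/(4\tau)$. For $\tau=\frac x4\ln\kappa$ with $x\ge1$ fixed, it gives $1-\delta^*\to\big(\frac{x-1}{x+1}\big)^2$. Inverting the last formula yields every quantile.

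**Corollary 3.** *For fixed $g\in(0,1)$,*
$$\inf\{\tau:1-\delta^*(\kappa,\tau)\ge g\}=(1+o(1))\,\frac{1+\sqrt g}{1-\sqrt g}\cdot\frac{\ln\kappa}4.$$

By Theorem 1(a), any schedule that attains this order must raise its learning rate by a factor $\Omega_g(\kappa/\ln\kappa)$.

The scheme behind Theorem 2 repeats a cycle with four parts: a warm restart, an exponential decay, a faster exponential decay, and a hold at a small constant rate. The first decay makes the flat directions accurate enough to last through the entire hold. The second can be faster because the steep directions keep improving during the hold. When $\ln\kappa\ll\tau\le\kappa^{o(1)}$, each cycle is twice as long as the one before.

The lower bound has three steps.

1. While the iterates are good, $S_t$ grows too slowly to control the smallest eigenvalue. So it must sometimes advance by nearly $\kappa$ between consecutive good times.
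2. After such an advance, staying good until time $E$ costs about $E/(4\tau)$ bad steps for each unit of $\ln\lambda$ that is not refreshed again before $E$.
3. A schedule may refresh steep directions more often than flat ones. A combinatorial lemma shows that such nesting cannot beat our scheme.

## 5 FIXED PROBLEMS AND NON-QUADRATIC OBJECTIVES

In Theorem 2, different bad times may be witnessed by different problems. One problem is enough to force the same density within a factor of four, since $\Delta\le\ln\kappa/\tau$.

**Theorem 4.** *Let $P$ have dimension $d=\lceil\ell^2\rceil$, eigenvalues $\kappa^{-i/(d-1)}$ for $0\le i<d$, and equality in the initial bounds. Uniformly for $\ell/4\le\tau\le\kappa/\ell^3$ and over all schedules, the set $\{t:R_t(P)>\tau\}$ has upper density at least $(1-o(1))\ln\kappa/(4\tau)$.*

The upper bound needs neither a quadratic objective nor additive noise.

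**Theorem 5.** *Let $f$ be $1/\kappa$-strongly convex with 1-Lipschitz gradient, and let $\nabla f$ have derivative $\mathbf H$ at the minimizer $\mathbf w^*$. Suppose that, given the past, $\mathbf e_t$ has mean zero, covariance $\mathbf V(\mathbf w_{t-1})$ with $\mathbf V$ continuous at $\mathbf w^*$, and fourth moment $O(1+\|\mathbf w_{t-1}-\mathbf w^*\|^4)$. Run the scheme behind Theorem 2 (Lemma 9) from any $\mathbf w_0$. Then, as $t\to\infty$ through its hold phases,*
$$\limsup\; 2t\,\big(\mathbb Ef(\mathbf w_t)-f(\mathbf w^*)\big)\le\tau\operatorname{tr}\big(\mathbf H^{-1}\mathbf V(\mathbf w^*)\big).$$

This covers, for example, streaming least squares with bounded data.

## 6 CONCLUSIONS AND DISCUSSION

A loss of order $\kappa$ is unavoidable for only a vanishing fraction of the iterates. Non-increasing schedules suffer it at every fixed quantile, while warm restarts reduce every fixed quantile to order $\ln\kappa$.

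**What remains open?** Our results are asymptotic in time, and our scheme uses the endpoints of the spectrum. We have not optimized its burn-in or tested it experimentally. If one problem must witness all the bad times, Theorem 4 determines the density only within a factor of four. We do not know the exact constant for that variant.

## A BASIC ESTIMATES

Let $\pi_{j,t}(\lambda)=\prod_{i=j+1}^t(1-\eta_i\lambda)^2$. For $a\le t$, the recursion (1) gives
$$r_t(\lambda)=\pi_{a,t}(\lambda)\,r_a(\lambda)+\sum_{j=a+1}^t\eta_j^2\lambda^2\pi_{j,t}(\lambda),\qquad r_t(\lambda)\ge\frac1{t+1}.\tag{2}$$
The inequality follows by induction from $\min_x[(1-x)^2r+x^2]=r/(1+r)$.

**Lemma 6.** *Let $h,c\ge0$. Suppose that $\eta_j\le\xi\le1$ and $\eta_j\le h+c(S_t-S_j)$ for $a<j\le t$. Then for all $\lambda\in[1/\kappa,1]$,*
$$r_t(\lambda)\le e^{-2(S_t-S_a)/\kappa}\,r_a(\lambda)+\frac h{2-\xi}+\frac c{(2-\xi)^2}.$$

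*Proof.* Write $\pi_j=\pi_{j,t}(\lambda)$ and $q_j=\pi_j-\pi_{j-1}$. Then $q_j\ge(2-\xi)\lambda\eta_j\pi_j$ and $\sum_jq_j\le1$. Exchanging the order of summation gives
$$\sum_jq_j(S_t-S_j)\le\sum_i\eta_i\pi_i\le\frac1{(2-\xi)\lambda}.$$
The sum in (2) is at most $\frac\lambda{2-\xi}\sum_jq_j\big(h+c(S_t-S_j)\big)$, and the claim follows. $\square$

Both of our constructions have cycles $(a_k,a_{k+1}]$ with hold phases $[b_k,a_{k+1}]$. For some $\epsilon\in(0,1)$ and all late $k$, we will show that
$$R_t\le\tfrac\epsilon2R_{a_k}+(1-\epsilon)\tau\qquad(b_k\le t\le a_{k+1}).\tag{3}$$
Taking $t=a_{k+1}$ gives $\limsup_k R_{a_k}<\tau$. So (3) implies that all late hold phases are $\tau$-good.

For the lower bounds, let $G$ be an infinite set of times satisfying
$$\max\{r_T(1),\,r_T(1/\kappa)\}\le\tau/T\qquad(T\in G).\tag{4}$$
By (2), this forces $\tau\ge1$. A **gap** is a pair $(a,b)$ of consecutive elements of $G$, possibly with $b=a+1$. Its **size** is $S_b-S_a$.

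**Lemma 7.** *Fix $K>0$. For late $T\in G$ we have $S_T>K$. Uniformly over $\lambda\in[1/\kappa,1]$ and over $j\le T$ with $S_T-S_j\le K$,*
$$\eta_j=o_t(1),\qquad\pi_{j,T}(\lambda)\ge(1-o_t(1))\,e^{-2\lambda(S_T-S_j)}.$$

*Proof.* Use downward induction on $j$. If $\eta_i\le\frac12$ for $j<i\le T$, then $\pi_{j,T}(1)\ge e^{-4K}$. By (2) and (4), $\eta_j\le e^{2K}\sqrt{\tau/T}\le\frac12$. This proves the first estimate, which implies the second. If $S_T\le K$, the induction reaches $j=1$ and gives $r_T(1)\ge\pi_{0,T}(1)\ge e^{-4K}$, contradicting (4). $\square$

Put $\bar\eta(s)=\eta_j$ for $s\in(S_{j-1},S_j]$, and let $\nu$ be the measure $ds/\bar\eta(s)$. It counts nonzero steps, so $\nu([S_a,S_b])\le b-a$. By (2) and Lemma 7, late $T\in G$ satisfy
$$r_T(\lambda)\ge(1-o_t(1))\int_0^K\lambda^2e^{-2\lambda s}\,\bar\eta(S_T-s)\,ds.\tag{5}$$

For a probability measure $\rho$ on $[1/\kappa,1]$, let $k_\rho(s)=\int\lambda^2e^{-2\lambda s}\,d\rho(\lambda)$. Integrate (5) against $\rho$ and apply Cauchy–Schwarz. Uniformly in $\rho$ and $0\le x<x'\le\kappa$, this gives
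$$\nu([S_T-x',S_T-x])\int r_T\,d\rho\ \ge\ (1-o_t(1))\Big(\int_x^{x'}\sqrt{k_\rho(s)}\,ds\Big)^2.\tag{6}$$

**Lemma 8.** *Let $1\le x<x'\le X\le\kappa$, and let $\rho$ be log-uniform on $[1/X,1/x]$. Then*
$$\int_x^{x'}\sqrt{k_\rho(s)}\,ds\ge\frac{\ln(x'/x)-2}{2\sqrt{\ln(X/x)}}.\tag{7}$$
*Consequently, every late $\tau$-good time $T$ satisfies, for all such $x$ and $x'$,*
$$\nu([S_T-x',S_T-x])\ge\frac T{4\tau}\big(\ln(x'/x)-4\big).\tag{8}$$

*Proof.* Let $\psi(v)=(1+v)e^{-v}$. Direct integration gives
$$k_\rho(s)=\frac{\psi(2s/X)-\psi(2s/x)}{4s^2\ln(X/x)}.$$
The numerator lies in $[0,1]$, so it is at most its square root. Its integral against $ds/s$ over $[x,x']$ is at least
$$\ln\frac{x'}x-\int_0^2\frac{1-\psi(v)}v\,dv-\int_2^\infty\frac{\psi(v)}v\,dv.$$
The first subtracted term is at most $1$, because $1-\psi(v)\le v^2/2$. The second is at most $\frac32e^{-2}$. This proves (7).

For (8), take $X=x'$. We may assume that $W=\ln(x'/x)>4$. By (6) and (7), the left side is at least $(1-o_t(1))\frac T{4\tau}(W-4+4/W)$. Since $W\le\ell$, the term $4/W$ absorbs the error. $\square$

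## B PROOFS OF RESULTS IN SECTION 4.1

*Proof of Theorem 1(a).* Let $G$ be the set of good times. Since $K$ in (5) is arbitrary, late $a\in G$ satisfy $\tau/a\ge(\frac12-o_t(1))\min_{j\le a}\eta_j$. Hence $\eta_t\le(2+o_t(1))\Gamma\tau/a$ for all $t>a$. In particular $\eta_t\to0$.

Fix $Q>1/g$. Since $G$ has lower density $g$, every late gap has $b/a\le Q$. The function $(x-1)/\ln x$ is increasing, so
$$S_b-S_a\le(2+o_t(1))\Gamma\tau\Big(\frac ba-1\Big)\le(2+o_t(1))\Gamma\tau\,\frac{Q-1}{\ln Q}\,\ln\frac ba.$$
Summing over gaps gives $S_T\le(2+o_t(1))\Gamma\tau\frac{Q-1}{\ln Q}\ln T$ for $T\in G$.

On the other hand, for a fixed late $a$, (2) gives $\tau/T\ge\pi_{a,T}(1/\kappa)/(a+1)$. Since $\eta_t\to0$, this implies $S_T\ge(\frac12-o_t(1))\kappa\ln T$. Compare the two bounds and let $Q\downarrow1/g$. $\square$

*Proof of Theorem 1(b).* The function $g\ln(1/g)/(1-g)$ is increasing, and by (a) it is at most $4\tau/\kappa\to0$. Inverting gives the upper bound on $1-\delta^\downarrow$.

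For the construction, fix $\epsilon\in(0,\frac1{10})$ and set
$$Q=\frac{\kappa\ln(\kappa/\tau)}{4\epsilon(1-2\epsilon)^2\tau},\quad a_k=\lceil Q^k\rceil,\quad b_k=\lceil\epsilon a_{k+1}\rceil,\quad h_k=\frac{2(1-2\epsilon)\tau}{a_k},\quad c_k=\frac{\epsilon\tau}{a_{k+1}}.$$
Let $\eta_1=h_0$. On $(a_k,a_{k+1}]$, use
$$\eta_t=\min\{h_k,\ h_{k+1}(1+c_k)^{(b_k-t)_+}\}.$$
This schedule is non-increasing. For $t\in[b_k,a_{k+1}]$ it satisfies Lemma 6 with $h=h_{k+1}$, $c=c_k$ and $\xi=o_t(1)$. For late $k$, the last two terms of that lemma total at most $(1-\epsilon)\tau/t$.

We have $Q\to\infty$ and $\ln Q\sim\ln(\kappa/\tau)=o(\tau)$. The decay lasts $(1+o_t(1))\,b_k\ln Q/(\epsilon^2\tau)$ steps. So for large $\kappa$ and late $k$, the rate equals $h_k$ on at least $(1-\epsilon)b_k$ steps of the cycle. Therefore
$$2(S_{b_k}-S_{a_k})/\kappa\ge(1+\epsilon)\ln(\kappa/\tau)\ge\ln(4Q/\epsilon).$$
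As $t/a_k\le2Q$, this proves (3). The good times have lower density at least $\lim_k(a_k-b_{k-1})/b_k=(1-\epsilon)/(\epsilon Q)$. Let $\epsilon\to0$. $\square$

## C PROOFS OF RESULTS IN SECTION 4.2

Put $y=\ell/(4\tau)\le1$ and $u=\ln(\kappa/\tau)/\ell$. Then
$$\Delta=\frac{y(1+\sqrt u)^2}{(1+y)^2}\le\min\{1,4y\}.$$

### C.1 THE UPPER BOUND

Fix $\gamma>1$ and define
$$\tau'=(1-3/\ell)\tau,\qquad\zeta=\frac{\ln\tau+\gamma\ln(\ell^4\kappa/\tau)}{4\tau'},\qquad s_1=\frac\tau{\gamma\ell^2}.$$
Assume that $\zeta<1$. Start from any $a_0\ge1$, with arbitrary rates up to that time. Given $a=a_k$, set
$$b=b_k=\Big\lceil\frac a{1-\zeta}\Big\rceil,\qquad a_{k+1}=\lfloor\gamma b\rfloor,\qquad h=\frac\tau{\gamma\ell b},\qquad c=\frac{4\tau'}b,$$
$$\phi(s)=h+c\min\{s,\ (s+s_1)/\gamma\}.$$
Use $\eta_t=h$ on the hold phase $[b,a_{k+1}]$. Define the remaining rates backwards, for $t=b-1,\dots,a+1$. Set $\eta_t=\phi(S_b-S_t)$ if $S_b-S_t<\kappa\ell$, and $\eta_t=0$ otherwise. This is well defined because $S_b-S_t$ involves only later rates.

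**Lemma 9.** *Fix $\gamma>1$ and $\zeta_0<1$. Suppose that $\kappa$ is large, $\ell/4\le\tau\le\kappa$ and $\zeta\le\zeta_0$. Then all late hold phases are $\tau$-good, and $\delta(\eta)\le\zeta\gamma/(\gamma-1+\zeta)$.*

*Proof.* We first show that $S_b-S_a\ge\kappa\ell$ in late cycles. The function $\phi$ is increasing and $c$-Lipschitz. Each backward step $s\mapsto s+\phi(s)$ therefore increases $\int_0^s dv/\phi(v)$ by at least $1/(1+c)$. So $\kappa\ell$ is reached within $1+(1+c)\int_0^{\kappa\ell}ds/\phi(s)$ steps.

On $[0,s_1/\gamma]$ we have $\phi(s)=h+cs$, and everywhere $\phi(s)\ge cs/\gamma$. Hence
$$\int_0^{\kappa\ell}\frac{ds}{\phi(s)}\le\frac1c\ln\Big(1+\frac{4\tau'}{\gamma\ell}\Big)+\frac\gamma c\ln\frac{\gamma^2\ell^3\kappa}\tau\le\frac b{4\tau'}\Big(\ln\tau+\gamma\ln\frac{\gamma^2\ell^3\kappa}\tau\Big).$$
For $\ell>\gamma^2$ and late $b$, the number of steps is thus below $\zeta b\le b-a$, as required.

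All rates in the cycle are $O(1/b)$ at fixed parameters. Let $t$ lie in the hold phase. We apply Lemma 6 with $\xi=o_t(1)$ in two cases.

- If $t\le(1+1/\ell)b$, we apply it with slope $c$.
- Otherwise $S_t-S_b\ge bh/\ell=s_1$, so it applies with slope $c/\gamma$.

In both cases, $t$ times its last two terms is at most
$$(1+o_t(1))\Big(\frac\tau{2\ell}+\Big(1+\frac1\ell\Big)\tau'\Big)\le\Big(1-\frac1\ell\Big)\tau.$$
The first term contributes at most $(t/a)\kappa^{-2}R_a$, and $t/a\le2\gamma/(1-\zeta_0)$. So (3) holds with $\epsilon=1/\ell$.

Finally, $b_{k+1}/b_k\to q:=\gamma/(1-\zeta)$ and $(b_k-a_k)/b_k\to\zeta$. The union of the intervals $(a_k,b_k)$ therefore has upper density $\zeta q/(q-1)=\zeta\gamma/(\gamma-1+\zeta)$. $\square$

*Proof of the upper bound in Theorem 2.* By compactness, it suffices to treat sequences along which $y\to y_0$ and $u\to u_0$. For fixed $\gamma$ we have $\zeta/y\to1-u_0+\gamma u_0$. Also, $y_0>0$ implies $u_0=1$.

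- If $y_0=1$, then $\Delta\to1$ and there is nothing to prove.
- If $0<y_0<1$, take $\gamma=2/(1+y_0)$. Then $\zeta\to\gamma y_0<1$, and Lemma 9 gives $\limsup\delta^*/y\le4/(1+y_0)^2$.
- If $y_0=0$, take $\gamma=1+z$. Then $\limsup\delta^*/y\le(1+1/z)(1+u_0z)$. The infimum over $z>0$ is $(1+\sqrt{u_0})^2$. $\square$

### C.2 THE LOWER BOUND

Call a gap **full** if its size exceeds $\kappa/\ell^4$.

**Lemma 10.** *Let $G$ satisfy (4) with $\tau\le(\frac14-\theta)\kappa$, and let its complement have upper density less than $\ell^3/\tau$. Let $\kappa\ge\kappa_0(\theta)$ and $D\le\kappa/\ell^4$. If $t\le T$ are late elements of $G$ and every gap between them has size at most $D$, then*
$$\ln(T/t)<\ell/\theta,\qquad S_T-S_t\le\ell^6\max\{D,\tau\}.$$
*In particular, there are infinitely many full gaps.*

*Proof.* Let $\Lambda=\ln(T/t)$ and $\xi=\theta/3$. Call a gap *wide* if its size exceeds $\xi$, and *narrow* otherwise.

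**Counting wide gaps.** Apply (6) at the end of a wide gap $(a,b)$, with $\rho$ the point mass at $1$, $x=0$ and $x'=\xi$. It shows that the gap contains at least $\xi^2b/(4\tau)$ times outside $G$. By the density assumption, at most $4e\ell^3/\xi^2$ wide gaps end in any late interval $(Y/e,Y]$. The number $J$ of wide gaps in $[t,T]$ is therefore $O_\theta(\ell^3(\Lambda+1))$.

**Total size of narrow gaps.** Write $r_j=r_j(1)$. For a step $j\in(a,b]$ in a narrow gap, Lemma 7 gives $\eta_j=o_t(1)$ and
$$r_j\le r_b/\pi_{j,b}(1)\le(1+o_t(1))\,e^{2\xi}\tau/j.$$
By (1), $1-\eta_j^2/r_j=(1-\eta_j)^2r_{j-1}/r_j$. Taking logarithms gives
$$\eta_j^2/r_j\le(2+o_t(1))\,\eta_j+\ln(r_j/r_{j-1}).$$

The narrow gaps form at most $J+1$ consecutive runs. Over each run the logarithms telescope to at most $\ln\tau\le\ell$, by (2) and (4). Let $X$ be the total size of the narrow gaps. Cauchy–Schwarz over their steps gives
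$$X^2\le\Lambda\sum_j j\eta_j^2\le e^\theta\tau\Lambda\big(2X+(J+1)\ell\big).$$
Hence $X\le2e^\theta\tau\Lambda+(J+1)\ell$, and
$$S_T-S_t\le2e^\theta\tau\Lambda+(J+1)\ell+JD.\tag{9}$$

**The smallest eigenvalue.** All gaps in $[t,T]$ have size at most $\kappa$, so all steps in $(t,T]$ are $o_t(1)$ by Lemma 7. From $\tau/T\ge\pi_{t,T}(1/\kappa)/(t+1)$ we obtain
$$S_T-S_t\ge(1-o_t(1))\,\tfrac\kappa2\big(\Lambda-\ln(2\tau)\big).$$

Suppose that $\Lambda\ge\ell/\theta$. Then this lower bound is at least $(1-2\theta)\kappa\Lambda/2$. But $e^\theta(1-4\theta)\le1-3\theta$, so the right side of (9) is at most $(1-3\theta+O_\theta(1/\ell))\kappa\Lambda/2$. This is a contradiction for large $\kappa$. Thus $\Lambda<\ell/\theta$ and $J=O_\theta(\ell^4)$, and (9) gives the second claim. $\square$

The next lemma handles nesting. In its application, gap $i$ refreshes the spectral layers $1,\dots,m_i$, and $E_{i,k}$ is the time at which layer $k$ is next refreshed.

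**Lemma 11.** *Let $\omega_1,\dots,\omega_m\ge0$ have sum $A>0$, and let $B,\epsilon\in(0,1)$. Let $0<a_0<b_0\le a_1<\dots<b_n\le a_{n+1}$. Let $m_0,\dots,m_{n+1}\in\{1,\dots,m\}$, with $m_0=m_{n+1}=m$. Put $E_{i,k}=a_j$, where $j$ is the first index after $i$ with $m_j\ge k$. Suppose that for $0\le i\le n$,*
$$N_i:=b_i-a_i\ge Bb_i+\sum_{k\le m_i}\omega_kE_{i,k},\qquad C_i:=\sum_{j\le i}N_j\le\bar\delta\, b_i.\tag{10}$$
*If $n\epsilon B/\bar\delta>\ln(\bar\delta/A)$, then*
$$\bar\delta\ge(1-\epsilon)\frac{\big(\sqrt{A+B}+\sqrt{A(1-B)}\big)^2}{(1+A)^2}.$$

*Proof.* Let $M_i=\sum_{k=1}^m\omega_kE_{i,k}$ and $\beta_i=M_i/C_i$. Then $\beta_0\le1$. Also $\beta_i\ge A/\bar\delta$, because $E_{i,k}\ge b_i$. For $i\ge1$ let $\alpha_i=(M_i-M_{i-1})/N_i$, so that
$$\beta_i=(1-N_i/C_i)\beta_{i-1}+(N_i/C_i)\alpha_i,\qquad N_i/C_i\ge B/\bar\delta.$$

If $\alpha_i<(1-\epsilon)\beta_i$, then $\beta_i\le\beta_{i-1}$, and hence $\beta_i\le(1-\epsilon B/\bar\delta)\beta_{i-1}$. By the assumption on $n$, this cannot hold for every $i$. Fix an index $1\le i\le n$ with $\alpha_i\ge(1-\epsilon)\beta_i$.

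For $k\le m_i$ we have $E_{i-1,k}=a_i$, and for $k>m_i$ we have $E_{i-1,k}=E_{i,k}$. Put $V=\sum_{k\le m_i}\omega_k$, which is positive because $\alpha_i>0$. Let
$$\bar E=\frac1V\sum_{k\le m_i}\omega_kE_{i,k},\qquad p=\frac{a_i}{\bar E}\in(0,1).$$
Then $M_i-M_{i-1}=V\bar E(1-p)$. Since $E_{i,k}$ is non-decreasing in $k$, we also have $M_i\ge A\bar E$. Therefore
$$C_i\ge(1-\epsilon)\frac{M_i}{\alpha_i}\ge(1-\epsilon)\frac{AN_i}{V(1-p)}.$$

The first inequality in (10) reads $N_i\ge Bb_i+V(b_i-N_i)/p$. Equivalently, $N_i/b_i\ge(V+Bp)/(V+p)$. Using $V\le A$, we conclude that
$$\frac{\bar\delta}{1-\epsilon}\ge\frac{A+Bp}{(A+p)(1-p)}=\frac1{1+A}\Big(\frac{A(1-B)}{A+p}+\frac{A+B}{1-p}\Big).$$
The two denominators in the parentheses sum to $1+A$, so Cauchy–Schwarz finishes the proof. $\square$

*Proof of the lower bound in Theorem 2.* Fix $\epsilon\in(0,\frac1{10})$, and take $\kappa$ large in terms of $\epsilon$ and $\theta$ only. Let $G$ be the set of good times of a schedule $\eta$. We may assume that $\delta(\eta)<\Delta$. Then $G$ is infinite and Lemma 10 applies. Fix any $\bar\delta\in(\delta(\eta),4y)$.

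By (8), each late full gap has $b-a\ge\frac b{4\tau}(\ell-4\ln\ell-4)$. So $\delta(\eta)\ge(1-\epsilon)y$. If $u\le3\epsilon$, this is already at least $(1-O(\sqrt\epsilon))\Delta$.

**Defining the layers.** Now let $u>3\epsilon$. Put $D=\tau\kappa^\epsilon<\kappa/\ell^4$, and call a gap *deep* if its size exceeds $D$. Fix an integer $n>8\epsilon^{-2}\ln(8/\epsilon)$ depending only on $\epsilon$. Take a late full gap $(a_0,b_0)$ and the next $n+1$ deep gaps $(a_i,b_i)$.

For $0\le i\le n$, let $v_i=\ln\min\{S_{b_i}-S_{a_i},\ \kappa/\ell^4\}$. List the distinct elements of $\{\ln D,v_0,\dots,v_n\}$ as $z_0<\dots<z_m$, so that $m\le n+1$. Define $m_i$ by $v_i=z_{m_i}$, and put $m_{n+1}=m$. Note that $m_0=m$. Finally set
$$\omega_k=\frac{(z_k-z_{k-1}-7\ln\ell-4)_+}{4\tau},\qquad B=\frac{\ln D-4}{4\tau}.$$

**Verifying (10).** Let $i\le n$, $k\le m_i$ and $E=E_{i,k}$. Between $b_i$ and $E$ there are at most $n$ deep gaps, each of size at most $e^{z_{k-1}}$. There are also at most $n+1$ stretches with no deep gap. By Lemma 10, $S$ advances by at most $\ell^6D$ on each stretch. Hence
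$$0\le S_E-S_{b_i}\le(\ell^7-1)e^{z_{k-1}}.$$

If $\omega_k>0$, apply (8) at the good time $E$, with $x=\ell^7e^{z_{k-1}}$ and $x'=e^{z_k}$. The interval in (8) lies inside
$$I_k=[S_{b_i}-e^{z_k},\ S_{b_i}-e^{z_{k-1}}].$$
So $\nu(I_k)\ge\omega_kE_{i,k}$, and this is trivial when $\omega_k=0$.

Applying (8) at $b_i$ gives $\nu(I_0)\ge Bb_i$, where $I_0=[S_{b_i}-D,\ S_{b_i}-1]$. The intervals $I_0,\dots,I_{m_i}$ have disjoint interiors and lie in $[S_{a_i},S_{b_i}]$. Adding their measures gives the first inequality of (10). The second holds because $C_i$ exceeds the number of bad times up to $b_i$ by at most $n+1$, and $b_i$ is late.

**Conclusion.** We have $A=y(u-\epsilon-o(1))$ and $B=y(1-u+\epsilon-o(1))$. Both are at least $\epsilon y/2\ge\epsilon\bar\delta/8$, so our choice of $n$ meets the condition of Lemma 11. Also $A\le y$ and $B\le\epsilon+\ln\tau/(4\tau)\le2\epsilon$. The lemma gives
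$$\bar\delta\ge(1-\epsilon)\,y\,\frac{\big(\sqrt{1-\epsilon}+\sqrt{(u-2\epsilon)(1-2\epsilon)}\big)^2}{(1+y)^2}\ge\big(1-O(\sqrt\epsilon)\big)\Delta.$$
Let $\bar\delta\downarrow\delta(\eta)$. Since $\epsilon$ was arbitrary, the theorem follows. $\square$

## D PROOFS OF RESULTS IN SECTION 5

*Proof of Theorem 4.* Let $G=\{t:R_t(P)\le\tau\}$. We may assume that its complement has upper density less than $\ell/(4\tau)$, so $G$ is infinite. It satisfies (4) with $d\tau$ in place of $\tau$. For large $\kappa$ we have $d\tau\le\kappa/8$ and $\ell/(4\tau)<\ell^3/(d\tau)$. So Lemma 10 gives infinitely many full gaps $(a,b)$.

Let $\rho$ be uniform on the eigenvalues of $P$, so that $\int r_b\,d\rho\le\tau/b$. Let $\rho_0$ be log-uniform on $[1/\kappa,1]$. Rounding each $\lambda$ down to an eigenvalue shows that
$$k_{\rho_0}\le\tfrac d{d-1}\,e^{2\ell/(d-1)}\,k_\rho=(1+o(1))\,k_\rho.$$
Apply (6) to $\rho$ and (7) to $\rho_0$, with $x=1$, $x'=\kappa/\ell^4$ and $X=\kappa$. For every late full gap, this gives $b-a\ge(1-o(1))\,b\ell/(4\tau)$. $\square$

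*Proof of Theorem 5.* In this proof, constants may depend on everything except time. The scheme has $\eta_t=O(1/t)$. Each late cycle adds at least $\kappa\ell$ to $S$ and multiplies time by less than $\sqrt\kappa$. Hence
$$e^{-(S_t-S_j)/\kappa}=O\big((j/t)^2\big)\qquad(1\le j\le t).\tag{11}$$

Let $\mathbf x_t=\mathbf w_t-\mathbf w^*$ and $F_t=\mathbb E\|\mathbf x_t\|^4$. A noiseless step with $\eta_t\le1$ contracts the distance to $\mathbf w^*$ by a factor $1-\eta_t/\kappa$. Expanding the fourth power, and then using Young's inequality, gives for late $t$
$$F_t\le\Big(1-\frac{3\eta_t}\kappa\Big)F_{t-1}+O\big(\eta_t^2\sqrt{F_{t-1}}+\eta_t^4\big)\le\Big(1-\frac{2\eta_t}\kappa\Big)F_{t-1}+O(\eta_t^3).$$
By (11), $F_t=O(t^{-2})$. So $t\|\mathbf x_t\|^2$ is uniformly integrable, and $\mathbf x_t\to0$ in probability.

Put $\mathbf z_t=\nabla f(\mathbf w_t)-\mathbf H\mathbf x_t$. Differentiability of $\nabla f$ and continuity of $\mathbf V$ at $\mathbf w^*$ now give
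$$\mathbb E\|\mathbf z_t\|^2=\frac{o_t(1)}t,\qquad\mathbb E\mathbf V(\mathbf w_t)\to\mathbf V(\mathbf w^*),\qquad 2\big(\mathbb Ef(\mathbf w_t)-f(\mathbf w^*)\big)=\mathbb E\,\mathbf x_t^\top\mathbf H\mathbf x_t+\frac{o_t(1)}t.$$

With $\boldsymbol\Pi_{j,t}=\prod_{i=j+1}^t(\mathbf I-\eta_i\mathbf H)$, we have
$$\mathbf x_t=\boldsymbol\Pi_{0,t}\mathbf x_0-\sum_{j\le t}\eta_j\boldsymbol\Pi_{j,t}\mathbf z_{j-1}-\sum_{j\le t}\eta_j\boldsymbol\Pi_{j,t}\mathbf e_j.$$
By (11), the first two terms have $L^2$ norm $o_t(1)/\sqrt t$. The summands of the last term are uncorrelated. Working in the eigenbasis of $\mathbf H$ and using (2), we get
$$\mathbb E\,\mathbf x_t^\top\mathbf H\mathbf x_t\le\sum_ir_t(\lambda_i)\frac{\mathbf u_i^\top\mathbf V(\mathbf w^*)\mathbf u_i}{\lambda_i}+\frac{o_t(1)}t.$$
By Lemma 9, $r_t(\lambda_i)\le\tau/t$ throughout the late hold phases, which proves the theorem. $\square$
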